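# More Room for Every Action: Risk Aversion and the Log-Odds Volume of Beliefs over Finitely Many States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what greater risk aversion does to the set of beliefs at which an action is optimal. For expected-utility maximizers facing finitely many states and any compact menu, the beliefs that justify any Borel set of actions occupy a weakly larger volume in log-odds. This property characterizes comparative risk aversion, and up to scale no other locally finite measure on full-support beliefs has it. For a single action, the old belief set fits inside the new one after a Bayesian update. Among compact convex sets of full-support beliefs, nothing else is implied. Deciding whether the update can always be omitted is coNP-hard. With convex menus and smooth, strictly risk-averse utilities, greater risk aversion weakly lowers the marginal value of information at matched priors but weakly raises its log-odds integral over priors. With two states, that integral does not depend on the utility. We also discuss social learning and belief elicitation.

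***Keywords:*** Decision-making under Uncertainty; Risk Aversion; Justifiability; Value of Information

***JEL Classifications:*** D81; D83

## 1 Introduction

*Beliefs* are seldom observed. An analyst who knows the payoffs in a decision problem, but not what the decision-maker (DM) thinks, can still describe behavior by listing the beliefs at which each action is optimal. A basic question of comparative statics is what happens to these belief sets when the DM becomes more risk averse.

Two answers are known. Weinstein (2016) and Battigalli, Cerreia-Vioglio, Maccheroni, and Marinacci (2016) show that a nonempty belief set stays nonempty. Pease and Whitmeyer (2023) consider two actions and determine when the belief set of one grows by inclusion, in which case they call it *safer* than the other. The first result covers general problems but is silent about size. The second concerns size but covers special pairs. A general result about size may seem impossible: the belief sets cover a fixed simplex, so whatever one action gains, another must lose.

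That reasoning presumes that the simplex has finite size. For a Bayesian, however, a natural scale is log-odds, in which a given piece of evidence moves every belief by the same amount. On this scale the space of beliefs is infinite, and there is room for every action to gain.

Our main result, Theorem 3.1, shows that every action does. With finitely many states and any compact menu, *greater risk aversion weakly increases the log-odds volume of the beliefs that justify any Borel set of actions*. No ordering of the actions, convexity of the menu, or smoothness of utility is needed. Conversely, a change of utility with this property must be an increase in risk aversion.

Behind the result is a simple geometry. Risk aversion shifts each action's belief set as a piece of evidence would, and then enlarges it. Theorem 3.2 shows that this description is complete for a single action: any two compact convex sets of full-support beliefs related in this way arise in some decision problem. It follows that, up to scale, log-odds volume is the only locally finite measure on full-support beliefs for which the result holds.

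Safety is the case in which the shift can be omitted. For two actions it is decided by a few payoff inequalities. For finite menus, with the number of states part of the input, Theorem 4.1 shows that deciding it is coNP-hard.

**Applications:** We first study the demand for information, on which risk aversion is known to have an ambiguous effect at a fixed prior. The effect has two parts, each of which can be signed. At priors matched so that they take the same action, the more risk-averse DM pays weakly less for any signal. But a weakly larger volume of priors leads her to any given set of actions. For convex menus, smooth and strictly risk-averse utilities, and vanishingly weak signals, the second force is always at least as strong as the first. With two states they cancel exactly.

We then turn to observational learning with finitely many states and expanding observations. If a society learns to act correctly from every prior, so does every less risk-averse society, and the converse can fail. Last, we apply the main result to proper scoring rules.

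### 1.1 Related Work

Our starting point is Pease and Whitmeyer (2023), from whom we take the idea of studying risk aversion through the growth of belief sets. Their relation is a belief-free counterpart of the single-crossing conditions on lotteries in, for example, Jewitt (1987). We keep their question and drop the restriction to comparable pairs.

Weinstein (2016) and Battigalli et al. (2016) prove that risk aversion enlarges the set of justifiable actions, and de Oliveira and Lamba (2025) extend this to dynamic choice. With finitely many states, Theorem 3.1 is a quantitative version of the static result. The first step of its proof reweights a belief by marginal utility. This is the familiar device of risk-neutral probabilities, which Nau (2003) uses to measure local risk aversion at a risky status quo, and we claim no novelty for that step. At a riskless action it reduces to the comparison of acceptance sets in Yaari (1969). Our contributions are the volume inequality, its converses, the hardness theorem, and the applications.

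Hilton (1981) and Freixas and Kihlstrom (1984) are early studies of risk aversion and the value of information. Whitmeyer (2022) shows that in generic finite problems a change in risk aversion does not make information uniformly more valuable. Cabrales, Gossner, and Serrano (2017) obtain monotone comparisons for investors whose default is riskless. We allow any default, and we compare values summed over priors.

Our result on social learning relies on the characterization of Kartik, Lee, Liu, and Rappoport (2024). Krishnamurthy and Hoiles (2014) discuss examples in which herding regions widen as agents who use conditional value-at-risk become more cautious.

## 2 Model

The set of states is $\Theta=\{1,\dots,n\}$, with $n\ge2$. We write $\Delta$ for the set of beliefs and $\Delta^\circ$ for those with full support. An action is a vector $a\in\mathbb R^n$ of monetary payoffs, and a *menu* is a nonempty compact set $A\subset\mathbb R^n$. A *utility* is a continuous, strictly increasing function $u\colon\mathbb R\to\mathbb R$. It need not be concave.

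The DM maximizes expected utility. For $a\in A$ and $S\subseteq A$, let
$$P_A(a):=\{\mu\in\Delta:\ \mathbb E_\mu u(a_\theta)\ge\mathbb E_\mu u(b_\theta)\text{ for all }b\in A\},\qquad P_A(S):=\bigcup_{a\in S}P_A(a).$$
Hats mark the corresponding objects for a second utility $\hat u$. As in Pratt (1964), $\hat u$ is *more risk averse* than $u$ if $\hat u=\phi\circ u$ for a concave, strictly increasing $\phi$ on the open interval $u(\mathbb R)$.

### 2.1 Evidence and Volume

A piece of *evidence* is a vector $z\in\mathbb R^n$ of log-likelihoods. By Bayes' rule it turns $\mu$ into the belief $z*\mu$, where
$$(z*\mu)_\theta:=\frac{\mu_\theta e^{z_\theta}}{\sum_{\theta'}\mu_{\theta'}e^{z_{\theta'}}}.$$
Updates commute and preserve supports. The *log-odds* of $\mu\in\Delta^\circ$ are $(\log(\mu_\theta/\mu_n))_{\theta<n}\in\mathbb R^{n-1}$. In these coordinates, updates are exactly the translations.

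**Definition 2.1.** The *volume* $\Lambda(E)$ of a measurable set $E\subseteq\Delta$ is the Lebesgue measure of the set of log-odds of beliefs in $E\cap\Delta^\circ$.

This is the measure of Haldane (1932), with density $1/\prod_\theta\mu_\theta$ on the simplex. It satisfies $\Lambda(z*E)=\Lambda(E)$ and is finite on compact subsets of $\Delta^\circ$.

The value function $V(\mu):=\max_{a\in A}\sum_\theta\mu_\theta u(a_\theta)$ is convex and homogeneous, so it is differentiable at almost every belief. At such a belief the optimal action is unique. We denote it by $x(\mu)$, and $x$ is continuous on the set where it is defined. Hence, for Borel $S$, the set $P_A(S)$ agrees with $x^{-1}(S)$ up to a null set and has a well-defined volume.

## 3 Main Result

**Theorem 3.1.** *For utilities $u$ and $\hat u$, the following are equivalent:*

1. *$\hat u$ is more risk averse than $u$.*
2. *For every $a\in\mathbb R^n$ there is evidence $z(a)$ such that $z(a)*P_A(a)\subseteq\hat P_A(a)$ for every menu $A$ containing $a$.*
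3. *For every menu $A$ and every Borel set $S\subseteq A$, $\ \Lambda(P_A(S))\le\Lambda(\hat P_A(S))$.*
4. *For every finite menu $A$ and every $a\in A$, $\ \Lambda(P_A(a))\le\Lambda(\hat P_A(a))$.*

*Proof.* Assume Property 1, and let $g(y)$ be the right derivative of $\phi$ at $u(y)$. Then $g$ is positive, finite, and nonincreasing, and
$$\hat u(y')-\hat u(y)\le g(y)\,[u(y')-u(y)]\qquad\text{for all }y,y'.\tag{1}$$
Define
$$z(a)_\theta:=-\log g(a_\theta).\tag{2}$$
The belief $\hat\mu=z(a)*\mu$ has coordinates $c\mu_\theta/g(a_\theta)$ for some $c>0$. By (1), for every $b$,
$$\mathbb E_{\hat\mu}[\hat u(b_\theta)-\hat u(a_\theta)]\le c\,\mathbb E_\mu[u(b_\theta)-u(a_\theta)].$$
This proves $1\Rightarrow2$. The invariance of $\Lambda$ gives $2\Rightarrow4$, and $3\Rightarrow4$ is immediate. We prove $1\Rightarrow3$ and $4\Rightarrow1$ in Appendix A.1. ∎

From now on, $z(a)$ is the evidence in (2). It is highest in the states where $a$ pays most, so it is good news about $a$. Property 2 says that this news suffices to keep the more risk-averse DM at $a$, whatever the alternatives are. If $a$ is riskless, then $z(a)$ is constant and no news is needed.

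Property 3 concerns sets of actions, whose members are shifted in different directions. It applies equally to continuous menus, where each single action may be optimal only on a null set of beliefs. Volumes can be infinite, for instance when a belief set contains a neighborhood of a vertex. The proof gives a local version, Inequality (A1), which remains informative in that case.

### 3.1 Intuition

Take two states and three actions with $b_1<a_1<c_1$ and $b_2>a_2>c_2$. The middle action $a$ is optimal exactly when
$$\log\frac{u(b_2)-u(a_2)}{u(a_1)-u(b_1)}\ \le\ \log\frac{\mu_1}{\mu_2}\ \le\ \log\frac{u(a_2)-u(c_2)}{u(c_1)-u(a_1)}.$$
Each endpoint compares a utility increment in one state with an increment in the other. Its response to a concave transformation depends on how the payoffs in the two states are interleaved. This is why safety requires inequalities across states.

Now subtract the left endpoint from the right one. If the interval is nonempty, its length is
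$$\log\frac{u(a_1)-u(b_1)}{u(c_1)-u(a_1)}+\log\frac{u(a_2)-u(c_2)}{u(b_2)-u(a_2)}.$$
Each ratio now compares two adjacent increments *within* a state, the lower over the higher. Every concave transformation weakly raises such a ratio. The interval may move in either direction, but it cannot get shorter.

### 3.2 No Further Restrictions

One might hope to learn more about the new belief set, such as its location or its shape. Without knowledge of the problem, this is impossible.

**Theorem 3.2.** *Let $P$ and $\hat P$ be nonempty compact convex subsets of $\Delta^\circ$. The following are equivalent:*

1. *There are a menu $A$, an action $a\in A$, a utility $u$, and a more risk-averse $\hat u$ such that $P_A(a)=P$ and $\hat P_A(a)=\hat P$.*
2. *$z*P\subseteq\hat P$ for some evidence $z$.*

*In that case $u$ can be taken linear, and $A$ can be taken finite if $P$ and $\hat P$ are polytopes.*

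*Proof.* See Appendix A.2. ∎

The construction gives $a$ two families of rivals. High-stakes rivals carve out $P$ for a risk-neutral DM and are unattractive to the risk-averse one. Low-stakes rivals carve out $\hat P$ for the latter. The theorem also explains our choice of measure.

**Corollary 3.3.** *Let $\nu$ be a Borel measure on $\Delta^\circ$ that is finite on compact sets. Suppose that $\nu(P_A(a)\cap\Delta^\circ)\le\nu(\hat P_A(a)\cap\Delta^\circ)$ for every finite menu, every action in it, and every increase in risk aversion. Then $\nu$ is a constant multiple of $\Lambda$.*

*Proof.* Updates map polytopes to polytopes. Applying Theorem 3.2 to $(P,z*P)$ and to $(z*P,P)$ gives $\nu(P)=\nu(z*P)$ for every polytope $P\subset\Delta^\circ$. These polytopes, with the empty set, are closed under intersection and generate the Borel sets, and an increasing sequence of them exhausts $\Delta^\circ$. So $\nu$ is translation invariant in log-odds, and hence is a multiple of Lebesgue measure there. ∎

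## 4 Further Results

### 4.1 Safety in Menus

Call $a$ *safe in $A$* if $P_A(a)\subseteq\hat P_A(a)$ for every utility $u$ and every more risk-averse $\hat u$. For $A=\{a,b\}$ with neither action dominated, Pease and Whitmeyer (2023) show that $a$ is safe if and only if $b_{\theta'}\ge a_\theta$ and $a_{\theta'}\ge b_\theta$ whenever $a_\theta>b_\theta$ and $a_{\theta'}<b_{\theta'}$. Unless P = NP, larger menus admit no comparably simple test.

**Theorem 4.1.** *Given a finite set of states, a finite menu $A$ with integer payoffs, and $a\in A$, it is coNP-hard to decide whether $a$ is safe in $A$.*

*Proof.* See Appendix A.3. ∎

In the menus we construct, $a$ passes the pairwise test against all rivals but one. The difficulty lies in deciding whether the other rivals rule out every belief and utility at which that single failure matters.

### 4.2 Learning and Heterogeneous Beliefs

Although $\Lambda$ is not a probability measure, Theorem 3.1 restricts ordinary choice frequencies.

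**Corollary 4.2.** *Let $\hat u$ be more risk averse than $u$, and let $a\in A$.*

1. *Give the $u$-DM a prior $\mu$ and the $\hat u$-DM the prior $z(a)*\mu$. After any common evidence, if $a$ is optimal for the first DM, then it is optimal for the second.*
2. *If $\Phi$ is a Dirichlet distribution on $\Delta$ whose parameters sum to $\kappa$, then*
$$\Phi(\hat P_A(a))\ \ge\ \left(\frac{g(\max_\theta a_\theta)}{g(\min_\theta a_\theta)}\right)^{\kappa}\Phi(P_A(a)).$$

*Proof.* The first part holds because updates commute. For the second, a Dirichlet distribution with parameters $\alpha_\theta$ has density proportional to $\prod_\theta\mu_\theta^{\alpha_\theta}$ with respect to $\Lambda$. Updating by $z(a)$ preserves $\Lambda$ and multiplies each $\mu_\theta$ by at least the ratio in parentheses. Property 2 finishes the proof. ∎

If a constant coefficient of absolute risk aversion rises from $r$ to $\hat r$, the factor in the second part is $\exp(-\kappa(\hat r-r)(\max a-\min a))$. It does not depend on the rest of the menu.

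### 4.3 Ambiguity

Consider the smooth ambiguity preferences of Klibanoff, Marinacci, and Mukerji (2005) with finitely many probability models. Treat the models as states, and identify each action with its vector of expected utilities under them. Greater ambiguity aversion is a concave transformation of the function applied to these numbers. Theorem 3.1 therefore applies to compact menus of such vectors, with volume measured on second-order beliefs.

## 5 Applications

We consider the value of information (§5.1), social learning (§5.2), and the elicitation of beliefs (§5.3).

### 5.1 The Value of Information

An *experiment* $\pi$ specifies a distribution $\pi(\cdot\mid\theta)$ on a finite set of signals for each state. A DM who buys it at price $p$ sees the signal, chooses $b\in A$, and receives $b_\theta-p$. Let $W(\mu)$ be the highest price at which she is willing to buy when her prior is $\mu$. Call $\pi$ *partitional* if, for any two states, the signal distributions are identical or have disjoint supports.

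**Proposition 5.1.** *Fix an experiment $\pi$.*

1. *If $\hat u$ is more risk averse than $u$ and $\mu\in P_A(a)$, then $\hat W(z(a)*\mu)\le W(\mu)$.*
2. *The inequality $\Lambda(\{W\ge p\})\le\Lambda(\{\hat W\ge p\})$ holds for every menu, every $p>0$, and every increase in risk aversion if and only if $\pi$ is partitional.*

*Proof.* See Appendix A.4. ∎

Thus risk aversion lowers the value of information once priors are matched on the default action. By Theorem 3.1, it also enlarges the volume of priors with any given set of defaults. We now weigh these forces against each other.

A *weak signal* is a family of experiments
$$\pi_\varepsilon(s\mid\theta)=\pi_0(s)(1+\varepsilon w^s_\theta),$$
for small $\varepsilon>0$, where $\pi_0$ is a distribution on signals and the vectors $w^s\in\mathbb R^n$ satisfy $\sum_s\pi_0(s)w^s=0$. Its *marginal value* is $v(\mu):=\lim_{\varepsilon\downarrow0}W_\varepsilon(\mu)/\varepsilon^2$. This is measured in money, so it does not depend on how utility is scaled.

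**Theorem 5.2.** *Let $A$ be convex. Let $u$ and $\hat u$ be twice continuously differentiable, with positive first derivatives and Arrow–Pratt coefficients satisfying $0<r(y)\le\hat r(y)$ for all $y$. Then $T(\mu):=z(x(\mu))*\mu$ is a locally bi-Lipschitz bijection of $\Delta^\circ$ with $\hat x\circ T=x$, and its Jacobian determinant $J$ in log-odds is at least $1$ almost everywhere.*

*For every weak signal, $v$ and $\hat v$ exist almost everywhere, and at almost every $\mu$,*
$$\frac{v(\mu)}{J(\mu)}\ \le\ \hat v(T(\mu))\ \le\ v(\mu).\tag{3}$$
*Consequently, for every Borel set $S\subseteq A$,*
$$\int_{P_A(S)}v\,d\Lambda\ \le\ \int_{\hat P_A(S)}\hat v\,d\Lambda.\tag{4}$$
*If $n=2$, the two sides of (4) are finite and equal.*

*Proof.* See Appendix A.5. ∎

A weak signal is valuable to the extent that the DM's action responds to it. Risk aversion stretches the space of beliefs along several directions, and it dampens her response in each direction by the corresponding factor. Value therefore falls by at most the largest factor, whereas volume rises by the product of all of them. With two states there is only one factor.

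For an example, let $A$ be a compact convex subset of a budget plane with positive state prices, and let $S$ be its interior in that plane, assumed nonempty. With constant absolute risk aversion $r$, the DM's position in $S$ is affine in her log-odds, with slope proportional to $1/r$. The marginal value of information is then proportional to $1/r$, and the volume of $P_A(S)$ to $r^{n-1}$. The total is proportional to $r^{n-2}$, so (4) can be strict once there are three states.

### 5.2 Social Learning

Agents with a common prior, utility, and menu act in sequence. Each receives a conditionally i.i.d. signal, whose density is positive in every state, and observes the actions of a random set of predecessors. These sets are drawn independently of each other, the state, and the signals. We assume *expanding observations*: for every $K$, the probability that agent $t$ observes nobody beyond the first $K$ agents vanishes as $t\to\infty$. Learning is *adequate* if, for every prior and every equilibrium, the agents' expected utility converges to its full-information level.

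Call a belief *stationary* if some action is optimal at it and remains optimal after almost every signal. Kartik et al. (2024, Theorem 1) prove that learning is adequate if and only if, for every stationary belief, some action is optimal in all states in its support.

**Proposition 5.3.** *In this model, if learning is adequate under $\hat u$, then it is adequate under every less risk-averse $u$.*

*Proof.* Suppose learning is inadequate under $u$. Then some belief $\mu$ is stationary, with action $a$ say, and no action is optimal in all states in its support. By Corollary 4.2, $z(a)*\mu$ is stationary under $\hat u$. It has the same support as $\mu$, and optimality in a given state does not depend on the utility. So learning is inadequate under $\hat u$. ∎

The converse fails. Take three states, a sure payment of $2/5$, and, for each state, a bet that pays $1$ in that state and $0$ otherwise. A signal is a pair $(j,k)$. The integer $k\ge2$ is drawn with full support, independently of the state. Given $k$, the index $j\in\Theta$ is drawn with weight $1/k$ on the true state and weight $1$ on each other state. The signal is thus evidence against state $j$.

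For risk-neutral agents no nondegenerate belief is stationary. Strong evidence against a state displaces the bet on it, and some signal gives a state probability above $2/5$, which displaces the sure payment. Learning is therefore adequate. If instead $2\hat u(2/5)\ge\hat u(0)+\hat u(1)$, the uniform prior is stationary, because no signal lifts any state above probability $1/2$. Learning is then inadequate.

### 5.3 Eliciting Beliefs

Let $\sigma\colon\Delta\to\mathbb R^n$ be a continuous, strictly proper scoring rule, so that a risk-neutral DM's unique optimal report is her belief. Risk aversion is known to distort reports; see Offerman, Sonnemans, van de Kuilen, and Wakker (2009). The distortion always takes the form of a compression in volume.

**Corollary 5.4.** *Let $u$ be concave and let $E\subseteq\Delta$ be Borel. The beliefs at which some report in $E$ is optimal have volume at least $\Lambda(E)$, and this volume weakly increases with risk aversion.*

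*Proof.* Strict propriety makes $\sigma$ injective, so it is a homeomorphism onto the menu $\sigma(\Delta)$. For a risk-neutral DM, the belief set of $\sigma(E)$ is $E$. Apply Theorem 3.1. ∎

## 6 Discussion

Greater risk aversion both moves an action's belief set and enlarges it. The movement depends on the action's payoffs, and it is the reason that comparisons at a fixed belief require conditions such as safety. The enlargement occurs in every problem. In this sense a more risk-averse DM is less responsive to evidence, whichever action she happens to be taking.

Our results have three limits. Volume requires finitely many states. Theorem 3.2 describes one action at a time, and we do not characterize the joint restrictions on several belief sets. Finally, the comparison of totals in Theorem 5.2 is proved for convex menus and weak signals. Outside that case we have only Proposition 5.1.

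## A Omitted Proofs

### A.1 Theorem 3.1 Proof

Two lemmas supply the remaining implications.

**Lemma A.1.** *Property 1 implies Property 3.*

*Proof.* Since $A$ is compact and $g$ is positive and monotone, there is $C$ with $\|z(a)\|_\infty\le C$ for all $a\in A$. Fix a compact $K\subset\Delta^\circ$, and let
$$K^+:=\{z*\mu:\ \mu\in K,\ \|z\|_\infty\le C\},$$
which is also a compact subset of $\Delta^\circ$.

Choose finite sets $A_1\subseteq A_2\subseteq\cdots\subseteq A$ whose union is dense in $A$. Let $x_k$ and $\hat x_k$ be the optimal actions in $A_k$, which are unique almost everywhere. For $a\in A_k$, updating by $z(a)$ maps $P_{A_k}(a)\cap K$ into $\hat P_{A_k}(a)\cap K^+$. Hence
$$\Lambda(P_{A_k}(a)\cap K)\le\Lambda(\hat P_{A_k}(a)\cap K^+).$$
Let $f\colon A\to[0,\infty)$ be continuous. Multiply by $f(a)$ and sum over $a\in A_k$. The belief sets of distinct actions overlap only in null sets, so
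$$\int_K f(x_k)\,d\Lambda\le\int_{K^+}f(\hat x_k)\,d\Lambda.$$

The maximal expected utility over $A_k$ converges to that over $A$. Every limit point of $x_k(\mu)$ is therefore optimal in $A$, and so $x_k\to x$ almost everywhere. Likewise $\hat x_k\to\hat x$. By bounded convergence,
$$\int_K f(x)\,d\Lambda\le\int_{K^+}f(\hat x)\,d\Lambda.$$
The two sides are the integrals of $f$ against two finite Borel measures on $A$. The inequality extends to indicators of closed sets by monotone approximation, and then to all Borel sets by inner regularity. Thus
$$\Lambda(P_A(S)\cap K)\le\Lambda(\hat P_A(S)\cap K^+).\tag{A1}$$
The right side is at most $\Lambda(\hat P_A(S))$. Let $K$ increase to $\Delta^\circ$. ∎

**Lemma A.2.** *Property 4 implies Property 1.*

*Proof.* Suppose that the continuous, strictly increasing function $\phi=\hat u\circ u^{-1}$ is not concave. Then it is not midpoint concave, so $\phi(y+h)-\phi(y)>\phi(y)-\phi(y-h)$ for some $y$ and some $h>0$ with $y\pm h\in u(\mathbb R)$. By continuity, there is $h'\in(0,h)$ with
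$$G:=\phi(y+h')-\phi(y)\ >\ L:=\phi(y)-\phi(y-h).$$
Let $a$ yield $u$-utility $y$ in every state. For each ordered pair $i\ne j$, add an action that yields $y+h'$ in state $i$, $y-h$ in state $j$, and $y$ elsewhere.

Then $P_A(a)=\{\mu:\mu_ih'\le\mu_jh\text{ for all }i\ne j\}$ contains a neighborhood of the uniform belief and has positive volume. But $\hat P_A(a)=\{\mu:\mu_iG\le\mu_jL\text{ for all }i\ne j\}$ is empty, as we see by taking $i$ to be a most likely state. So Property 4 fails. ∎

### A.2 Theorem 3.2 Proof

*Proof.* Theorem 3.1 gives $1\Rightarrow2$. For the converse, suppose $z*P\subseteq\hat P$. Choose $\delta\in(0,1)$ below every coordinate of every belief in $P\cup\hat P$. By separation, there are compact sets $D$ and $\hat D$ of vectors with sup norm $1$ such that
$$P=\{\mu\in\Delta:\mu\cdot d\le0\ \ \forall d\in D\},\qquad\hat P=\{\mu\in\Delta:\mu\cdot d\le0\ \ \forall d\in\hat D\}.$$
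They can be taken finite for polytopes. Every $d\in D$ has a coordinate at most $-\delta$. This is clear if some coordinate is $-1$. Otherwise some coordinate is $1$, and the claim follows from $\mu\cdot d\le0$ for any $\mu\in P$.

Set $u(y)=y$ and $a=z$. Let $\phi_0$ be the minimum of the tangent lines to $y\mapsto-e^{-y}$ at $z_1,\dots,z_n$. Put $m=\min_\theta z_\theta-1$ and
$$\hat u(y):=\phi_0(y)-L\max\{m-y,0\},$$
with $L>0$ to be chosen. This function is concave and strictly increasing. It is affine with slope $e^{-z_\theta}$ on a neighborhood of $z_\theta$ that does not depend on $L$. The menu consists of $a$ and two families of rivals.

*Low stakes.* For $d\in\hat D$, include the action with payoffs $a_\theta+\varepsilon e^{z_\theta}d_\theta$, where $\varepsilon>0$ is small enough to keep these payoffs in the affine neighborhoods. Under $\hat u$, action $a$ is weakly preferred to all of these exactly on $\hat P$. Under $u$, it is weakly preferred to all of them exactly when $z*\mu\in\hat P$, which holds throughout $P$.

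*High stakes.* For $d\in D$, include $a+Kd$, where $K\delta\ge\max_\theta z_\theta-\min_\theta z_\theta+2$. Under $u$, action $a$ is weakly preferred to all of these exactly on $P$. Each of them pays at most $m-1$ in some state. Under $\hat u$, its expected gain over $a$ at any belief in $\hat P$ is therefore at most $K\max_\theta e^{-z_\theta}-L\delta$. Choose $L$ to make this negative.

Combining the two families gives $P_A(a)=P$ and $\hat P_A(a)=\hat P$. ∎

### A.3 Theorem 4.1 Proof

*Proof.* Satisfiability of formulas with at most three literals per clause is NP-complete (Karp, 1972). Given such a formula on variables $1,\dots,N$, we construct a menu of polynomial size in which $a$ fails to be safe exactly when the formula is satisfiable.

*Construction.* The states are a set $G$ of $10N+1$ states arranged in a circle, two states $t_i$ and $f_i$ for each variable, and one further state $\top$. A *window* is a set of ten consecutive states of $G$. Unspecified payoffs are $0$.

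- Action $a$ pays $3$ at $\top$.
- Action $b$ pays $2$ at $\top$, $1$ on $G$, $-i$ at $t_i$, and $-(i+1)$ at $f_i$.
- For each window and each variable $i$, a *test* pays $3$ at $\top$, $1$ on the window, and $-(i+1)$ at $f_i$.
- For each window and each clause, a *test* pays $3$ at $\top$ and $1$ on the window. It pays $-(i+1)$ at $t_i$ if variable $i$ occurs positively in the clause, and $-i$ at $f_i$ if it occurs negatively.

Normalize $u(0)=0$, and define
$$l_i=-u(-i),\qquad\rho_i=l_{i+1}/l_i,\qquad\alpha_i=\mu(t_i)\,l_i,\qquad\beta_i=\mu(f_i)\,l_{i+1}.$$
Let $\Gamma=u(1)\mu(G)$, and let $\gamma$ be $u(1)$ times the largest probability of a window. Averaging over windows gives $\Gamma\le(N+\frac1{10})\gamma$. Under $u$, action $a$ is weakly preferred to every test if and only if, for every variable and every clause,
$$\beta_i\ge\gamma\qquad\text{and}\qquad\sum_{i\text{ positive}}\alpha_i\rho_i+\sum_{i\text{ negative}}\beta_i/\rho_i\ge\gamma.\tag{A2}$$

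*If $a$ is not safe, the formula is satisfiable.* Suppose $a$ is optimal at $\mu$ under $u$ but not under a more risk-averse $\hat u$. The tests agree with $a$ at $\top$, and $a$ pays $0$ elsewhere. So (1), applied at $y=0$, shows that $a$ is still weakly preferred to every test under $\hat u$. Hence $b$ is strictly preferred to $a$ under $\hat u$.

Since $b$ is worse at $\top$, its expected gain over the other states is positive under $\hat u$. By (1), that gain is positive under $u$ as well:
$$\sum_i(\alpha_i+\beta_i)<\Gamma\le\left(N+\tfrac1{10}\right)\gamma.$$
With (A2), this gives $\gamma>0$, $\alpha_i<\gamma/10$, and $\beta_i<11\gamma/10$. In each clause, some term in (A2) is at least $\gamma/3$. If that term belongs to a positive literal, then $\rho_i>10/3$. If it belongs to a negative literal, then $\rho_i<33/10<10/3$. Declaring variable $i$ true exactly when $\rho_i>10/3$ satisfies the formula.

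*If the formula is satisfiable, $a$ is not safe.* Fix a satisfying assignment and let $\eta=1/(40N)$. Set $\rho_i=1/\eta$ for true variables and $\rho_i=1+\eta$ for false ones. Since every $\rho_i>1$, some utility has these ratios and satisfies $u(y)=y$ for $y\ge-1$.

We specify $\mu$ up to normalization. Give weight $1/10$ to each state of $G$ and weight $1$ to $\top$, and choose the remaining weights so that $\alpha_i=\eta$ and $\beta_i=1+\eta$. Then $\gamma=1$ and (A2) holds. Relative to $a$, action $b$ gains $1/20$ away from $\top$ and loses $1$ at $\top$, so $a$ is optimal under $u$. Under $\phi(y)=\min\{y,\,2+(y-2)/40\}$, the gain is unchanged and the loss falls to $1/40$. So $a$ is not optimal under $\phi\circ u$. ∎

### A.4 Proposition 5.1 Proof

*Proof.* *Part 1.* Without information, $a$ is optimal for the $u$-DM at $\mu$ and for the $\hat u$-DM at $\hat\mu=z(a)*\mu$. Consider paying $p$ and choosing $b^s$ after signal $s$. By (1), for some $c>0$,
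$$\sum_{\theta,s}\hat\mu_\theta\,\pi(s\mid\theta)\,[\hat u(b^s_\theta-p)-\hat u(a_\theta)]\ \le\ c\sum_{\theta,s}\mu_\theta\,\pi(s\mid\theta)\,[u(b^s_\theta-p)-u(a_\theta)].$$
So whenever the $\hat u$-DM is willing to buy, the $u$-DM is too.

*Part 2.* A partitional experiment reveals the cell of a partition of $\Theta$ and nothing else. Let $S$ be the compact set of payoff vectors obtained by choosing an action of $A$ on each cell and subtracting $p$. Then $\{W\ge p\}=P_{A\cup S}(S)$, and likewise under $\hat u$. Theorem 3.1 gives the inequality.

If $\pi$ is not partitional, there are states $i$ and $j$ with different signal distributions and a signal $s_0$ that has probability at least $\eta>0$ in both. Let $A$ consist of the zero action and a bet that pays $1$ in state $i$, $-1$ in state $j$, and $0$ elsewhere. For a risk-neutral DM, $W$ is continuous, and at the uniform prior it equals
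$$\frac1n\sum_s\max\{\pi(s\mid i)-\pi(s\mid j),0\}>0.$$
Fix $p>0$ below this number. Then $\{W\ge p\}$ has positive volume.

Now take $\hat u(y)=-e^{-ry}$ with $\eta e^{rp}>1$. Consider any plan that buys the experiment, and let $b$ be the action it takes after $s_0$. In state $\theta\in\{i,j\}$, the plan's expected utility is at most $-\eta e^{-r(b_\theta-p)}<\hat u(b_\theta)$. In every other state it is $\hat u(-p)<\hat u(0)=\hat u(b_\theta)$. Taking $b$ without information is thus strictly better at every prior, and $\{\hat W\ge p\}$ is empty. ∎

### A.5 Theorem 5.2 Proof

*Proof.* We allow unnormalized beliefs $\mu_\theta=e^{\ell_\theta}$, $\ell\in\mathbb R^n$, and regard $x$ as a function of $\ell$. It is everywhere single-valued by strict concavity, and it is unchanged when a constant is added to all coordinates of $\ell$.

*Step 1: the map $T$.* Since $A$ is convex, an action $a\in A$ equals $x(\ell)$ if and only if
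$$\sum_\theta e^{\ell_\theta}u'(a_\theta)(b_\theta-a_\theta)\le0\qquad\text{for all }b\in A.\tag{A3}$$
If $a$ and $a'$ are optimal at $\mu$ and $\mu'$, adding the two instances of (A3) gives
$$\sum_\theta\mu_\theta[u'(a_\theta)-u'(a'_\theta)](a'_\theta-a_\theta)\le\sum_\theta(\mu'_\theta-\mu_\theta)\,u'(a'_\theta)(a'_\theta-a_\theta).$$
Because $u''$ is continuous and negative, the left side is locally at least a positive multiple of $\|a'-a\|^2$. Hence $x$ is locally Lipschitz, and so is $\hat x$.

Here $z(a)_\theta=\psi(a_\theta)$, where $\psi=\log(u'/\hat u')$ and $\psi'=\hat r-r$. Since $e^{\ell_\theta}u'(a_\theta)=e^{\ell_\theta+\psi(a_\theta)}\hat u'(a_\theta)$, Condition (A3) shows that $a=x(\ell)$ if and only if $a=\hat x(\ell+z(a))$. Therefore $T(\ell)=\ell+z(x(\ell))$ satisfies $\hat x\circ T=x$ and has inverse $\ell\mapsto\ell-z(\hat x(\ell))$. Both maps are locally Lipschitz.

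The map $T$ commutes with the addition of constants. It therefore induces a locally bi-Lipschitz bijection on log-odds with the same Jacobian determinant.

*Step 2: the marginal value.* Locally Lipschitz maps are differentiable almost everywhere and send null sets to null sets. So for almost every $\ell$, $x$ is differentiable at $\ell$ and $\hat x$ is differentiable at $T(\ell)$. The exceptional set is invariant under the addition of constants, so it is also null in log-odds. Fix $\ell$ outside it, and write
$$X=x'(\ell),\qquad\lambda=\sum_\theta\mu_\theta u'(x_\theta),\qquad q_\theta=\frac{\mu_\theta u'(x_\theta)}{\lambda},\qquad Q=\operatorname{diag}(q),\qquad M=QX.$$
The gradient of the convex function $V$ is $(u(x_\theta))_\theta$, which is differentiable at $\mu$. Its derivative $H$ is thus symmetric and positive semidefinite. By the chain rule,
$$M=\lambda^{-1}\operatorname{diag}(\mu)\,H\operatorname{diag}(\mu).$$
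So $M$ is symmetric and positive semidefinite. Also $M\mathbf 1=0$, because $X\mathbf 1=0$.

Let $F(\mu,p)=\max_{b\in A}\sum_\theta\mu_\theta u(b_\theta-p)$. The maximizer is unique and continuous, so $F$ is continuously differentiable, with $F_p(\mu,0)=-\lambda$. The price $W_\varepsilon$ solves
$$\sum_s\pi_0(s)\,F\big(\mu+\varepsilon\operatorname{diag}(\mu)w^s,\ W_\varepsilon\big)=V(\mu).$$
At a price of zero, a second-order expansion of $V$ shows that the left side exceeds the right by $\frac12\varepsilon^2\lambda\sum_s\pi_0(s)\,w^s\cdot Mw^s+o(\varepsilon^2)$. The mean value theorem in $p$ then yields
$$v=\frac12\sum_s\pi_0(s)\,w^s\cdot Mw^s.\tag{A4}$$
At $T(\ell)$, the $\hat u$-DM has the same action and the same $q$. So (A4) also gives her marginal value, with $\hat M=Q\,\hat x'(T(\ell))$ in place of $M$.

*Step 3: the comparison.* Let $D$ be the diagonal matrix with entries $(\hat r(x_\theta)-r(x_\theta))/q_\theta\ge0$. Then $T'(\ell)=I+DM$. Put $N=M^{1/2}$ and $B=I+NDN$. The matrix $B$ is symmetric, its eigenvalues are at least $1$, and their product is
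$$\det B=\det(I+DM)=J.$$
Hence $J\ge1$, and every eigenvalue of $B$ lies in $[1,J]$.

Differentiating $\hat x\circ T=x$ gives $\hat M(I+DM)=M$. Since $N(I+DM)=BN$, it follows that
$$\hat M=NB^{-1}N.$$
Therefore $J^{-1}\,w\cdot Mw\le w\cdot\hat Mw\le w\cdot Mw$ for every $w$. With (A4), this proves (3).

Within $\Delta^\circ$ we have $\hat P_A(S)=T(P_A(S))$. The change-of-variables formula for injective, locally Lipschitz maps (Evans and Gariepy, 1992, §3.3) gives
$$\int_{\hat P_A(S)}\hat v\,d\Lambda=\int_{P_A(S)}(\hat v\circ T)\,J\,d\Lambda\ \ge\ \int_{P_A(S)}v\,d\Lambda,$$
which is (4).

*Step 4: two states.* If $n=2$, then $M\mathbf 1=0$ implies that $N$ has rank at most one. So $B$ acts on the range of $N$ as multiplication by $J$. Hence $\hat M=M/J$, and (4) is an equality.

Finally, with $t=\ell_1-\ell_2$, Formula (A4) becomes
$$v=\frac12\,q_1q_2\,\frac{d(x_1-x_2)}{dt}\sum_s\pi_0(s)(w^s_1-w^s_2)^2.$$
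The function $x_1-x_2$ is bounded and locally Lipschitz, and its derivative $M_{11}/(q_1q_2)$ is nonnegative. The integral of $v$ is therefore finite. ∎
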